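# A Tight Noise Floor for PPSC Gossip on Sparse Private Networks with Nearby Malicious Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much noise the Privacy-Preserving/Summation-Consistent (PPSC) gossip mechanism of Wang, Liu, Manchester and Shi needs. The mechanism runs for $S=nt$ steps on a connected private network of $n$ nodes. The adversary sees the output and the selected edges, and is helped by a fixed coalition of nodes that follow the protocol. The $h$ honest nodes have bounded degree and at least one honest neighbor each. Adjacent inputs are close in Euclidean norm and have equal sums on every component of the honest subgraph.

Let $\lambda$ be the smallest nonzero Laplacian eigenvalue of that subgraph. For fixed privacy and confidence parameters and $t\ge C\log h$, we show that a noise variance of order
$$\log h+\frac1{\sqrt\lambda}+\frac1{t\lambda}$$
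gives differential privacy. If every honest node is within bounded distance of the coalition and $h$ is large, this order is also necessary, on every such network. The first two terms form a floor that further gossip cannot lower. On a wheel, a single malicious hub forces variance of order $n$ for every $S$. We also determine the optimal variance on a cycle without malicious nodes: it is of order $n^2/t^{3/2}$ for $C\log n\le t\le cn^2$.

## 1 Introduction

Agents that compute an average over public links expose their data to anyone who listens. Independent perturbations give differential privacy [3], but they damage the result. Perturbations that sum to zero leave the average intact, and they can be generated over a sparse set of secure links.

PPSC gossip [1, 2] is a simple mechanism of this kind. A node replaces its state by fresh noise and hands the difference to a random neighbor. Wang, Liu, Manchester and Shi [1, Theorem 1] give a sufficient noise level against an outside eavesdropper. It is expressed through a singular value minimized over all edge sequences. The resulting variance is at least of order $n^2$ on every network with a Hamiltonian path (Section 5), and no lower bound is given.

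The same paper argues that one trusted neighbor per node should offer some protection against malicious nodes inside the private network, and leaves the quantitative analysis open [1, Section 3.2]. We carry out that analysis for sparse networks, with matching upper and lower bounds.

### 1.1 Contributions

Throughout, the coalition is passive, honest nodes have bounded degree and an honest neighbor, and adjacent inputs have equal sums on each honest component. Let $L$ be the Laplacian of the honest subgraph and let $t=S/n$. At a fixed confidence level, we prove the following.

- For any fixed coalition and $t\ge C\log h$, the squared sensitivity to a change $v$ of the input is at most a constant times $v^\top(\log h\cdot I+L^{-1/2}+t^{-1}L^{-1})v$, for all such $v$ at once. On sparse expanders with a Hamiltonian path and no coalition, this lowers the variance of [1] from order at least $n^2$ to order $\log n$, with the same order of steps.
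- If every honest node is within bounded distance of the coalition, all three terms are necessary. For large $h$ and $t\ge C\log h$, this determines the optimal variance up to constants, for both Euclidean and 1-norm adjacency.
- Without malicious nodes, we give a lower bound for every sparse network. We also find the optimal variance on the cycle for $C\log n\le t\le cn^2$.

The lower bounds concern the PPSC mechanism with the random edge selection of [1]. They are not bounds for all protocols.

### 1.2 Related Work

The closest works are [1] and [2]. For one deterministic pass over a spanning tree, Liu et al. [2] show that the output covariance is a multiple of a graph Laplacian. They also note that the mechanism hides some information even without noise.

Collusion is well understood for *pairwise masks*, where one endpoint of an edge adds a random number and the other subtracts it. Sabater, Bellet and Ramon [4] bound the privacy loss by spreading the input difference through the honest subgraph, an idea that we also use. Gupta et al. [5] and Allouah et al. [6] give bounds in terms of its algebraic connectivity. For pairwise masks, messages exchanged with the coalition are independent of the data. In PPSC gossip they carry the sender's current state, and this produces the term $L^{-1/2}$. Views of colluding nodes are treated as linear Gaussian systems in [7, 8], for different gossip protocols.

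Several of our tools are classical. The tokens in Appendices C and E are the coalescing random walks dual to the voter model [10]. The square root of a Laplacian is the boundary energy of harmonic extension to a half-cylinder; see [11]. Lemma 2 adapts Tropp's use [13] of Lieb's concavity theorem [12] to a drift condition.

**Notation.** The Euclidean norm is $\|\cdot\|$, the $i$-th basis vector is $\mathbf e_i$, and $\preceq$ is the semidefinite order. Positive constants $c,C$ may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

## 2 Problem Definition

### 2.1 The PPSC Gossip Mechanism

Let the private network $\mathrm G_{\rm p}$ be a connected graph on $n$ nodes with degrees $d_i$. Node $i$ has input $\beta_i(0)\in\mathbb R$. At step $s=1,\dots,S$, a sender $i_s$ is chosen uniformly, and a receiver $j_s$ is chosen uniformly among its neighbors. With a fresh $\gamma_s\sim\mathcal N(0,\sigma^2)$, the message and the updates are
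$$\omega_s=\beta_{i_s}(s-1)-\gamma_s,\qquad \beta_{i_s}(s)=\gamma_s,\qquad \beta_{j_s}(s)=\beta_{j_s}(s-1)+\omega_s .$$
The other states do not change. We write $t=S/n$.

In [1] the private network may have several components. They run independently, so our results apply to each of them.

### 2.2 Malicious Nodes

A possibly empty set $M$ of malicious nodes is fixed before the edges are drawn. These nodes follow the protocol. The adversary's *view* consists of:

- the edge sequence and the output $\beta(S)$;
- the inputs and noises of $M$;
- all messages sent or received by $M$.

Let $H$ be the nonempty set of remaining nodes, and let $h=|H|$. The *honest subgraph* is the subgraph induced on $H$.

**Standing Assumption.** Every honest node has degree at most $\Delta$ in $\mathrm G_{\rm p}$ and has at least one honest neighbor.

Malicious nodes may have any degree. We call $M$ *$r$-dense* if every honest node is within distance $r$ of $M$.

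Let $L$ be the unweighted Laplacian of the honest subgraph. Its range $\mathcal U$ consists of the vectors that sum to zero on each honest component. Negative powers of $L$ are taken on $\mathcal U$, and $\lambda$ is the smallest eigenvalue there. Let $R_{\max}$ be the largest effective resistance $(\mathbf e_i-\mathbf e_j)^\top L^{-1}(\mathbf e_i-\mathbf e_j)$ between two nodes of the same honest component.

### 2.3 Differential Privacy

The view determines the input sum of each honest component, since it contains the final states and every message entering or leaving that component. Only differences in $\mathcal U$ can therefore be protected.

**Definition 1.** Let $p\in\{1,2\}$, $\mu,\epsilon>0$ and $0<\delta<1/2$. Two inputs are *adjacent* if they agree on $M$ and their difference $v$ on $H$ satisfies $v\in\mathcal U$ and $\|v\|_p\le\mu$. An edge sequence is *private* if, conditionally on it, the views of any two adjacent inputs satisfy
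$$\mathbb P(\text{view}\in\mathcal O)\le \exp(\epsilon)\,\mathbb P(\text{view}'\in\mathcal O)+\delta\quad\text{for all measurable }\mathcal O. \tag{1}$$

Let $\kappa_0=\kappa_0(\epsilon,\delta)>0$ be the least number for which $\mathcal N(0,\kappa_0^2)$ and $\mathcal N(1,\kappa_0^2)$ satisfy (1); see [9]. Fix a confidence level $\rho\in[1/2,1)$ and put
$$\ell=\log\frac{h}{1-\rho}>1 .$$

**Definition 2.** The *optimal variance* $\Gamma_p$ is the infimum of $\sigma^2/(\mu\kappa_0)^2$ over all $\sigma>0$ for which the edge sequence is private with probability at least $\rho$.

## 3 Optimal Noise against Malicious Nodes

In this section we first compute the sensitivity of the view exactly, and then estimate it from both sides.

### 3.1 An Exact Formula

Fix the edge sequence. A *potential* is a sequence $F=(F_0,\dots,F_S)$ in $\mathbb R^H$ such that, for every step $s$:

- **(P1)** $F_s(i)=F_{s-1}(i)$ for all $i\ne i_s$;
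- **(P2)** $F_{s-1}(i_s)=F_{s-1}(j_s)$ if $i_s$ and $j_s$ are both honest.

Define its energy and the squared sensitivity by
$$\mathcal E(F)=\sum_{s=1}^S\|F_s-F_{s-1}\|^2,\qquad Q(v)=\sup_F\frac{\langle v,F_0\rangle^2}{\mathcal E(F)},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$.

**Lemma 1.** *Let two inputs agree on $M$ and differ by $v$ on $H$, and let $\sigma>0$. Their views satisfy (1) if and only if $\sigma^2\ge\kappa_0^2Q(v)$. Hence $\Gamma_p$ is the $\rho$-quantile of $\sup\{Q(v):v\in\mathcal U,\ \|v\|_p\le1\}$.*

Appending steps cannot increase $Q$, because truncating a potential does not increase its energy. Once every honest edge has been used, $Q(v)$ is finite exactly for $v\in\mathcal U$. For $M=\emptyset$, finiteness of $Q(v)$ is the range condition in the adjacency of [1]. The two notions of adjacency thus agree once all edges have been used.

### 3.2 Upper and Lower Bounds

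**Theorem 1.** *There is $C=C(\Delta)$ such that the following holds for every $M$. If $t\ge C\ell$, then with probability at least $\rho$,*
$$Q(v)\le C\,v^\top\big(\ell I+L^{-1/2}+t^{-1}L^{-1}\big)v\qquad\text{for all }v\in\mathcal U .$$

**Theorem 2.** *Let $M$ be $r$-dense and $t\ge1$. There are $c$ and $h_0$, depending only on $\Delta$ and $r$, such that:*

*(i) For each fixed $v\in\mathcal U$, with probability at least $0.9$,*
$$Q(v)+\|v\|^2\ge c\,v^\top\big(L^{-1/2}+t^{-1}L^{-1}\big)v .$$

*(ii) If $h\ge h_0$, then with probability greater than $1-\rho$ some honest edge $\{i,j\}$ has $Q(\mathbf e_i-\mathbf e_j)\ge c\ell$.*

Together they give the main result.

**Theorem 3.** *Let $M$ be $r$-dense, $h\ge h_0$ and $t\ge C\ell$. Then, with constants depending only on $\Delta$ and $r$,*
$$\Gamma_2\asymp\ell+\frac1{\sqrt\lambda}+\frac1{t\lambda},\qquad\qquad \Gamma_1\asymp\ell+\frac{R_{\max}}t .$$
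*The upper bounds hold for every $M$ and $h$.*

The public consensus stage of [1] only processes $\beta(S)$. These privacy guarantees therefore extend to the PPSC-Gossip averaging consensus algorithm.

### 3.3 Discussion: The Origin of the Floor

The following heuristic explains the square root. Each message to the coalition is a freshly perturbed reading of an honest state. Averaging readings over $T$ steps per node reduces their variance to about $\sigma^2/T$. Meanwhile, hidden exchanges between honest nodes disturb the slowest mode by a variance of about $\sigma^2T\lambda$. The adversary balances the two at $T=\lambda^{-1/2}$ and ignores later steps.

The floor is not specific to Gaussian noise. Appendix A attaches to each potential a statistic with mean shift $\langle v,F_0\rangle$ and variance $\sigma^2\mathcal E(F)$. For any independent centered noises of variance $\sigma^2$, Chebyshev's inequality and (1) then force
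$$\sigma^2\ge \frac{1-\delta}{4(1+\exp(\epsilon))}\,Q(v).$$

The floor disappears if the sender keeps $\beta_{i_s}(s-1)+\gamma_s$ and transmits $-\gamma_s$, which gives the pairwise masks of [4–6]. The squared sensitivity is then $v^\top\hat L^{-1}v$, where $\hat L$ weights each honest edge by its number of uses. For $t\ge C\ell$, Chernoff bounds put all these weights in $[t/\Delta,4t]$ with probability at least $\rho$. Hence pairwise masks have $\Gamma_2\asymp1/(t\lambda)$ for every $M$.

## 4 Optimal Noise against an Eavesdropper

We now take $M=\emptyset$, which is the setting of [1, Theorem 1]. Here PPSC gossip can do better than pairwise masks, because inputs that meet at a node stay merged.

**Theorem 4.** *Let $M=\emptyset$.*

*(i) For $t\ge1$, we have $\Gamma_2+1\ge c/(t^2\lambda)$, where $c=c(\Delta)$.*

*(ii) Let $\mathrm G_{\rm p}$ be the cycle on $n\ge3$ nodes. With constants depending only on $\rho$,*
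$$\Gamma_2\asymp\frac{n^2}{t^{3/2}}\qquad\text{for }C\log n\le t\le cn^2 .$$
*Moreover, $\Gamma_2=0$ for $t\ge n^2/(2(1-\rho))$.*

The number of steps prescribed in [1] corresponds to $t\asymp\ell$. At $t=C\ell$, Theorems 1 and 4(i) give
$$\frac{c}{\ell^2\lambda}-1\le\Gamma_2\le C\Big(\ell+\frac1{\ell\lambda}\Big).$$
At this number of steps, $1+\Gamma_2$ equals $1/\lambda$ up to logarithmic factors on every sparse network.

## 5 Case Studies

### 5.1 The Earlier Sufficient Condition

Write the output as $\mathsf C\beta(0)+\mathsf D\gamma$. The variance in [1] is proportional to $\lambda_{\rm ppsc}^{-2}$, where $\lambda_{\rm ppsc}$ is the least nonzero singular value of $\mathsf D$ over all edge sequences.

Suppose that $1,2,\dots,n$ is a path in $\mathrm G_{\rm p}$ and $S\ge n-1$. Take the steps $2\to1,\ 3\to2,\dots,\ n\to n-1$, and repeat the last one as needed. Then $\mathsf D\mathsf D^\top$ is the Laplacian of the path. So $\lambda_{\rm ppsc}\le2\sin(\pi/2n)$ and $\lambda_{\rm ppsc}^{-2}\ge n^2/\pi^2$.

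### 5.2 Standard Topologies

The table lists the order of $\Gamma_2$ for fixed $\rho,\Delta,r$, large $h$ and $t\ge C\log h$.

| Honest subgraph | Coalition | PPSC gossip | Pairwise masks |
|---|---|---|---|
| Expander | $r$-dense | $\log h$ | $1/t$ |
| Square torus | $r$-dense | $\sqrt h+h/t$ | $h/t$ |
| Cycle | $r$-dense | $h+h^2/t$ | $h^2/t$ |
| Cycle, $t\le ch^2$ | empty | $h^2/t^{3/2}$ | $h^2/t$ |

The third row covers the wheel with a malicious hub, and the 3-regular prism with one malicious rim. In both, every honest node has two honest neighbors. Still, since $Q$ is nonincreasing in $S$, the variance must be at least of order $n$ for every number of steps.

## 6 Conclusions

For sparse private networks with a nearby passive coalition, we determined the optimal variance of PPSC gossip up to constants once $t\ge C\ell$. It has a floor of order $\ell+\lambda^{-1/2}$, which pairwise masks do not have. On a cycle without malicious nodes the comparison reverses, and PPSC gossip gains a factor of order $\sqrt t$ in the range of Theorem 4. Sharp bounds remain open for unbounded honest degrees, and for general networks whose coalition is empty or not dense.

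## Appendix A Proof of Lemma 1

Extend potentials by zero on $M$. Since $\beta_{i_s}(s-1)=\omega_s+\gamma_s$, property (P1) gives
$$\langle F_s,\beta(s)\rangle-\langle F_{s-1},\beta(s-1)\rangle=\big(F_s(i_s)-F_{s-1}(i_s)\big)\gamma_s+\big(F_{s-1}(j_s)-F_{s-1}(i_s)\big)\omega_s .$$
Summing over $s$, we obtain
$$Y_F:=\langle F_S,\beta(S)\rangle-\sum_s\big(F_{s-1}(j_s)-F_{s-1}(i_s)\big)\omega_s=\langle F_0,\beta(0)\rangle+\sum_s\big(F_s(i_s)-F_{s-1}(i_s)\big)\gamma_s .$$
By (P2), messages between honest nodes have coefficient zero, so $Y_F$ is a function of the view. The $Y_F$ are jointly Gaussian and independent of the noises of $M$. The mean of $Y_F$ is $\langle F_0,\beta(0)\rangle$, and its variance is $\sigma^2\mathcal E(F)$.

Conversely, the $Y_F$ and the inputs and noises of $M$ determine the view. We recover the visible messages in order.

- A message sent by $M$ is determined by the data of $M$ and the earlier visible messages.
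- If $i_s\in H$ and $j_s\in M$, put $F_u=0$ for $u\ge s$ and $F_{s-1}=\mathbf e_{i_s}$. Any such tail can be extended backwards to a potential. Then $Y_F$ equals $\omega_s$ plus a combination of earlier visible messages.

A potential with $F_S=\mathbf e_i$ now recovers $\beta_i(S)$ for $i\in H$. The states of $M$ follow from its data and messages.

It remains to compare two Gaussian laws with the same covariance in finite dimension. If $Q(v)=\infty$, some $Y_F$ has zero variance and a nonzero mean shift, so (1) fails. Otherwise, an affine change of coordinates on their common support makes them standard Gaussians whose means are $\sqrt{Q(v)}/\sigma$ apart. These satisfy (1) exactly when that distance is at most $1/\kappa_0$. ∎

## Appendix B Proof of Theorem 1

### B.1 A technical lemma

We use Lieb's theorem [12, Theorem 6]: for symmetric $A$, the map $X\mapsto\operatorname{tr}\exp(A+\log X)$ is concave on positive definite matrices.

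**Lemma 2.** *Let $P_k\succeq I$, $T\le k\le2T$, be bounded random symmetric matrices adapted to $(\mathcal F_k)$. Suppose that $\mathbb E[P_{k+1}\mid\mathcal F_k]\preceq\frac12P_k+aI$ for some $a>0$. Then*
$$\sum_{k=T}^{2T-1}P_k^{-1}\succeq\frac T{4a}I$$
*except with probability at most $\exp(-T/4)\,\mathbb E\operatorname{tr}P_T$.*

*Proof.* Put $A_k=\sum_{u=T}^{k-1}(\frac12I-aP_u^{-1})$ and $Z_k=\operatorname{tr}\exp(A_k+\log P_k)$. The matrix $A_{k+1}$ is $\mathcal F_k$-measurable. Lieb's theorem, Jensen's inequality, and the monotonicity of $\log$ and $\operatorname{tr}\exp$ give
$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le\operatorname{tr}\exp\big(A_{k+1}+\log(\tfrac12P_k+aI)\big)\le Z_k .$$
The last step applies $\log(x/2+a)\le\log x-\frac12+a/x$ to the eigenvalues of $P_k$. Since $\log P_{2T}\succeq0$, we get $\mathbb E\operatorname{tr}\exp A_{2T}\le\mathbb E\operatorname{tr}P_T$. If the conclusion fails, $A_{2T}$ has an eigenvalue above $T/4$. Markov's inequality finishes the proof. ∎

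### B.2 Two energy estimates

Split the steps into $K=\lfloor t/\Delta\rfloor$ blocks of length $n\Delta$, ignoring any remainder. Let $\mathcal F_k$ be generated by the first $k$ blocks. Let $k_0=\lceil C_0\ell\rceil$, with $C_0=C_0(\Delta)$ chosen below. We take $C$ large enough that $K\ge2k_0$.

Let $\mathcal A$ be the event that:

- every honest edge is used in the first $k_0$ blocks;
- for $k_0\le k\le K$, every honest node sends at most $4\Delta k$ times in the first $k$ blocks.

A given honest edge is unused in a block with probability at most $\exp(-2)<1/4$. The number of sends by a node in $k$ blocks is binomial with mean $\Delta k$, and exceeds $4\Delta k$ with probability at most $\exp(-2k)$. Thus $\mathbb P(\mathcal A^c)\le(\Delta+2)h\exp(-2k_0)$.

For an honest edge $e=\{i,j\}$, let $N_{e,k}$ count the steps in block $k$ with sender $i$ or $j$. Let $\chi_{e,k}$ indicate that $e$ is unused in that block. Define
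$$X_{e,k_0}=8\Delta k_0,\qquad X_{e,k}=1+N_{e,k}+2\chi_{e,k}X_{e,k-1}\quad(k>k_0).$$
With $a=1+2\Delta$, we have
$$X_{e,k}\ge1,\qquad \mathbb E[X_{e,k+1}\mid\mathcal F_k]\le\tfrac12X_{e,k}+a,\qquad \mathbb EX_{e,k}\le8\Delta k_0, \tag{2}$$
where the last bound follows by induction.

Assume $\mathcal A$, and let $F$ be any potential. Put $f_k=F_{kn\Delta}$. Orient each honest edge, and put $y_{e,k}=f_k(i)-f_k(j)$. Let $\mathcal E_{e,k}$ be the energy of the steps counted by $N_{e,k}$.

By (P2), the difference across $e$ vanishes just before each use of $e$. The Cauchy–Schwarz inequality therefore gives
$$y_{e,k_0}^2\le X_{e,k_0}\sum_{k\le k_0}\mathcal E_{e,k},\qquad |y_{e,k}|\le\chi_{e,k}|y_{e,k-1}|+\sqrt{N_{e,k}\mathcal E_{e,k}} .$$
Applying it again, for $k>k_0$,
$$\frac{y_{e,k}^2}{X_{e,k}}\le\frac{y_{e,k-1}^2}{2X_{e,k-1}}+\mathcal E_{e,k}.$$
Set $D_k=\sum_ey_{e,k}^2/X_{e,k}$. Each honest node lies on at most $\Delta$ edges, so summation yields
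$$\sum_{k=k_0}^KD_k\le2\Delta\,\mathcal E(F). \tag{3}$$

Next, let $\xi_1,\xi_2,\dots$ be the absolute jumps of $F(i)$ at the successive sends of node $i$, padded with zeros. On $\mathcal A$, we have $|f_k(i)-f_0(i)|\le\sum_{u\le4\Delta k}\xi_u$ for $k\ge k_0$. Hardy's inequality [14] states that $\sum_m m^{-2}(\sum_{u\le m}\xi_u)^2\le4\sum_u\xi_u^2$. Keeping the terms $m=4\Delta k$ and summing over $i$ gives
$$\sum_{k=k_0}^K\frac{\|f_k-f_0\|^2}{k^2}\le64\Delta^2\,\mathcal E(F). \tag{4}$$

### B.3 Proof of Theorem 1

All matrices here act on $\mathcal U$. Let $J_e=L^{-1}(\mathbf e_i-\mathbf e_j)$, so that $\sum_eJ_eJ_e^\top=L^{-1}$. Let $\mathcal T$ be the set of numbers $T=2^mk_0$ with integer $m\ge0$ and $2T\le K$. For $T\in\mathcal T$, put
$$B=L^{-1}+T^2I,\qquad B_k=\sum_eX_{e,k}J_eJ_e^\top+T^2I .$$
By (2), the matrices $P_k=B^{-1/2}B_kB^{-1/2}$ satisfy the hypotheses of Lemma 2, and $\mathbb E\operatorname{tr}P_T\le8\Delta k_0h$. Hence
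$$\sum_{k=T}^{2T-1}B_k^{-1}\succeq\frac T{4a}B^{-1}\qquad\text{for every }T\in\mathcal T, \tag{5}$$
except with probability at most $8\Delta k_0h\sum_{T\ge k_0}\exp(-T/4)$. Choose $C_0$ so that $\mathcal A$ and (5) hold together with probability at least $\rho$. These events do not depend on $F$, and we assume them from now on.

Let $g$ be the orthogonal projection of $F_0$ onto $\mathcal U$. For $w\in\mathcal U$,
$$\langle w,g\rangle=\sum_e\langle J_e,w\rangle y_{e,k}+\langle w,f_0-f_k\rangle\le(w^\top B_kw)^{1/2}\Big(D_k+\frac{\|f_k-f_0\|^2}{T^2}\Big)^{1/2}.$$
Taking $w=B_k^{-1}g$ gives, for $T\le k<2T$,
$$g^\top B_k^{-1}g\le D_k+\frac{4\|f_k-f_0\|^2}{k^2}.$$
The intervals $[T,2T)$ are disjoint. Summing over them and using (3), (4) and (5), we obtain
$$g^\top\psi(L)g\le C\,\mathcal E(F),\qquad \psi(x)=\sum_{T\in\mathcal T}\frac{Tx}{1+T^2x}.$$
Since $\langle v,F_0\rangle=\langle v,g\rangle$, it follows that $Q(v)\le C\,v^\top\psi(L)^{-1}v$.

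It remains to bound $1/\psi$. If $x^{-1/2}<k_0$, the term $T=k_0$ gives $1/\psi(x)\le2k_0$. Otherwise take the largest $T\in\mathcal T$ with $T\le x^{-1/2}$. Then $T\ge\min\{x^{-1/2}/2,\,K/4\}$ and $1/\psi(x)\le2/(Tx)$. In both cases
$$\frac1{\psi(x)}\le2k_0+\frac4{\sqrt x}+\frac8{Kx}.$$
As $k_0\le C\ell$ and $K\ge t/(2\Delta)$, the theorem follows. ∎

## Appendix C Proof of Theorem 2

### C.1 Preliminaries

Extend the random edge sequence beyond step $S$. A *token* placed at $i\in H$ after step $s$ moves to the receiver whenever its node sends to an honest node. It stops, without moving, at the first step at which its node sends to $M$. If that has not happened by step $S$, it stops after step $S$. Let $\tau$ be the stopping step and $x\in H$ the final position.

Given deterministic vectors $\Phi_0,\dots,\Phi_S\in\mathbb R^H$, define
$$F_s(i)=\Phi_\tau(x),\qquad W_s=F_s-\Phi_s,\qquad \eta_s=\Phi_s^\top L\Phi_s .$$
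For an honest sender, $F_{s-1}(i_s)$ equals $F_s(j_s)$ if $j_s\in H$, and equals $\Phi_s(i_s)$ if $j_s\in M$. Other coordinates do not change, so $F$ is a potential.

The vector $F_s$ is independent of $(i_s,j_s)$, and $L\preceq2\Delta I$. Therefore
$$\mathbb E\|F_s-F_{s-1}\|^2\le\frac1n\mathbb E\big[2F_s^\top LF_s+\|W_s\|^2\big]\le\frac{4\eta_s+(8\Delta+1)\mathbb E\|W_s\|^2}n. \tag{6}$$
Writing $\Phi_0=F_0-W_0$ and applying Cauchy–Schwarz, we also have, whenever $Q(v)<\infty$,
$$\langle v,\Phi_0\rangle^2\le\big(Q(v)+\|v\|^2\big)\big(\mathcal E(F)+\|W_0\|^2\big). \tag{7}$$
Both (6) and (7) hold for every $M$.

**Lemma 3.** *Let $M$ be $r$-dense, and let $\Phi_s=\exp(-sA/n)\phi$, where $A=0$ or $A=L^{1/2}$. Then $\mathbb E\|W_s\|^2\le C(\Delta,r)\,\eta_s$.*

*Proof.* Follow the token from $(i,s)$ without stopping it. Let $s=\tau_0<\tau_1<\cdots$ be its jump times and $i=x_0,x_1,\dots$ its positions. The waiting times are independent and geometric, with mean $n$ and second moment at most $2n^2$. The positions form a simple random walk independent of them.

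Put $\bar\tau_k=\min\{\tau_k,S\}$. Then $W_s(i)=\sum_{k\ge0}\zeta_k(i)$, where $\zeta_k(i)=0$ unless $x_0,\dots,x_k\in H$, in which case
$$\zeta_k(i)=\Phi_{\bar\tau_{k+1}}(x_k)-\Phi_{\bar\tau_k}(x_k)+\mathbf 1\{\tau_{k+1}\le S,\ x_{k+1}\in H\}\big(\Phi_{\bar\tau_{k+1}}(x_{k+1})-\Phi_{\bar\tau_{k+1}}(x_k)\big).$$

Let $q_k(i,x)$ be the probability that the walk stays in $H$ for $k$ moves and ends at $x$. By density, the row sums of $q_k$ are at most $\theta_k=(1-\Delta^{-r})^{\lfloor k/r\rfloor}$. Since $d_iq_k(i,x)=d_xq_k(x,i)$, its column sums are at most $\Delta\theta_k$.

For $u'\ge u\ge s$, we have $\eta_u\le\eta_s$ and
$$\|\Phi_{u'}-\Phi_u\|\le\frac{u'-u}n\|A\Phi_s\|\le\frac{u'-u}n\sqrt{\eta_s}.$$
The law of the jump times does not depend on $i$. Conditioning on them and summing over $i$ gives
$$\mathbb E\|\zeta_k\|^2\le2\Delta\theta_k\big(\mathbb E\|\Phi_{\bar\tau_{k+1}}-\Phi_{\bar\tau_k}\|^2+2\eta_s\big)\le8\Delta\theta_k\eta_s .$$
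The lemma follows from Minkowski's inequality, since $\sum_k\sqrt{\theta_k}\le C(\Delta,r)$. ∎

### C.2 Proof of statement (i)

Let $v\ne0$. We make two choices of $\Phi$, and in each write $z=\langle v,\Phi_0\rangle$.

First, take $\Phi_s=\exp(-sL^{1/2}/n)L^{-1/2}v$. Then $z=v^\top L^{-1/2}v$ and $\eta_0=\|v\|^2\le\sqrt{2\Delta}\,z$. Also,
$$\frac1n\sum_{s=1}^S\eta_s\le\int_0^\infty\|\exp(-uL^{1/2})v\|^2\,du=\frac z2 .$$

Second, take $\Phi_s=t^{-1}L^{-1}v$. Then $z=t^{-1}v^\top L^{-1}v$ and $\eta_s=z/t$. So $\eta_0\le z$ and $\frac1n\sum_{s=1}^S\eta_s=z$.

In both cases, Lemma 3 and (6) give $\mathbb E[\mathcal E(F)+\|W_0\|^2]\le Cz$. By Markov's inequality and (7), $Q(v)+\|v\|^2\ge z/(10C)$ with probability at least $0.9$. Use the choice with the larger $z$. ∎

### C.3 Proof of statement (ii)

By density, at least $h/(\Delta+1)^{r-1}$ honest nodes have a malicious neighbor. Among them choose an independent set $\mathcal I$ with $|\mathcal I|\ge h/(\Delta+1)^r$.

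For $i\in\mathcal I$, say that a step has *class $i$* if it uses an honest edge at $i$ or is a send from $i$ to $M$. The classes are disjoint, so their subsequences in the i.i.d. edge sequence are independent. A step of class $i$ is a send to $M$ with probability at least $\alpha=1/(2\Delta^2)$.

Let $k=\lfloor\ell/(4\log(1/\alpha))\rfloor$, which is at least $c\ell$ for $h\ge h_0$. Call $i$ *exposed* if the first $k$ steps of its class are all sends to $M$. These events are independent, and each has probability at least $\alpha^k\ge\exp(-\ell/4)$.

- If $h\le1/(1-\rho)$, this probability is at least $\sqrt{1-\rho}>1-\rho$.
- Otherwise it is at least $h^{-1/2}$. Some node is then exposed with probability at least $1-\exp(-c\sqrt h)$, which exceeds $1/2\ge1-\rho$ for $h\ge h_0$.

Let $i$ be exposed, and let $m_s$ count its sends to $M$ up to step $s$. Put $F_s=\max\{1-m_s/k,0\}\,\mathbf e_i$. This is a potential, because it vanishes before any honest edge at $i$ is used. Its energy is at most $1/k$. For an honest neighbor $j$ of $i$, it follows that $Q(\mathbf e_i-\mathbf e_j)\ge k$. ∎

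## Appendix D Proof of Theorem 3

For the lower bounds, Theorem 2(ii) gives $\Gamma_p\ge c\ell\ge c$. Apply Theorem 2(i) to a unit eigenvector for $\lambda$ when $p=2$, and to $(\mathbf e_i-\mathbf e_j)/2$ for a pair attaining $R_{\max}$ when $p=1$. The term $\|v\|^2\le1$ is absorbed because $\Gamma_p\ge c$.

The upper bound for $p=2$ is immediate from Theorem 1.

For $p=1$, the unit ball of $\mathcal U$ is the convex hull of the vectors $(\mathbf e_i-\mathbf e_j)/2$ with $i,j$ in one component. So $v^\top L^{-1}v\le R_{\max}/4$ on this ball. It remains to show that $v^\top L^{-1/2}v\le C\log h$ there. We prove this by a standard spectral estimate; compare [15].

Let $f\in\mathcal U$, with its sign chosen so that $\max f=\|f\|_\infty$. Take a simple honest path from a maximum to a node where $f\le0$, and telescope $\max\{f,0\}^2$ along it. Cauchy–Schwarz gives
$$\|f\|_\infty^2\le2\|f\|\,(f^\top Lf)^{1/2}.$$
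In particular, $\lambda\ge1/(4h^2)$.

Now let $f$ be the projection of $v$ onto the eigenspaces with eigenvalues in $(x/2,x]$. Then $\|f\|^2=\langle f,v\rangle\le\|f\|_\infty$, and hence $\|f\|^2\le2\sqrt x$. Each such interval contributes at most $2\sqrt2$ to $v^\top L^{-1/2}v$. At most $C\log h$ of them cover $[\lambda,2\Delta]$. ∎

## Appendix E Proof of Theorem 4

### E.1 Proof of statement (i)

Use the construction of Section C.1 with $\Phi_s=\phi$, a unit eigenvector for $\lambda$. A token has transition matrix $P=I-n^{-1}\operatorname{diag}(d)^{-1}L$. It is reversible with respect to the degrees, and its spectrum lies in $[0,1]$. Since $1-x^u\le u(1-x)$ on that interval,
$$\mathbb E\|W_s\|^2\le\sum_id_i\,\mathbb EW_s(i)^2=2\phi^\top\operatorname{diag}(d)(I-P^{S-s})\phi\le2t\lambda. \tag{8}$$
By (6), $\mathbb E[\mathcal E(F)+\|W_0\|^2]\le Ct^2\lambda$. Markov's inequality and (7), with $v=\phi$, prove the claim. ∎

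### E.2 Proof of statement (ii)

Place two tokens at adjacent nodes of the cycle, and let $Z_u\in\{0,\dots,n\}$ be their oriented gap after $u$ steps, with $Z_0=1$. The tokens merge when the gap reaches $0$ or $n$. Until then, it makes a symmetric $\pm1$ move with probability $2/n$ per step.

A simple random walk from $1$ avoids $0$ for $m$ moves with probability at most $C/\sqrt{m+1}$. For $m\sim\operatorname{Bin}(u,2/n)$, we have $\mathbb E[1/(m+1)]\le n/(2(u+1))$. By Jensen's inequality,
$$\mathbb P(0<Z_u<n)\le C\sqrt{\frac n{u+1}},\qquad \mathbb EZ_u^2=1+\frac2n\sum_{u'<u}\mathbb P(0<Z_{u'}<n)\le1+C\sqrt{\frac un}. \tag{9}$$

**Lower bound.** In Section E.1, take $\phi(i)=\sqrt{2/n}\cos(2\pi i/n)$. The jump of $F$ at step $s$ is $F_s(i_s)-F_s(j_s)$. Its size is at most $Cn^{-3/2}$ times the final gap of the tokens placed at $i_s$ and $j_s$ after that step. By (9),
$$\mathbb E\,\mathcal E(F)\le CSn^{-3}\sqrt t=Ct^{3/2}/n^2 .$$
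Since $\lambda\le4\pi^2/n^2$, (8) gives $\mathbb E\|W_0\|^2\le1/100$ for $t\le cn^2$. So with probability at least $0.8$, both $\langle\phi,F_0\rangle\ge1/2$ and $\mathcal E(F)\le10Ct^{3/2}/n^2$. On this event, $Q(\phi)\ge cn^2/t^{3/2}$.

**Upper bound.** As $M=\emptyset$, every potential is constant along token paths. Let $S'=\lfloor S/2\rfloor$. Call a step $s\le S'$ *active* if the tokens placed at $i_s$ and $j_s$ after it have not merged by step $S$. Among the first $S'$ steps, a potential can jump only at active ones. By (9) and Markov's inequality, their number $N$ is at most $Cn\sqrt t$, except with probability $(1-\rho)/2$.

Put a marker on each edge at time $S'$, and read the steps backwards. At step $s$, move all markers on $\{i_s,j_s\}$ to the other edge at $i_s$. Each marker makes $\operatorname{Bin}(S',1/n)$ moves. For $t\ge C\log n$, all markers make at least $t/6$ moves, except with probability $n\exp(-t/24)\le(1-\rho)/2$. Assume both good events.

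Let $U$ be a $\{0,1\}$-valued potential with $U_0$ nonconstant. Call an edge *discordant* at time $s$ if $U_s$ differs at its ends. We claim that each edge discordant at time $s\le S'$ carries a marker that lay on discordant edges throughout $[s,S']$.

The claim holds at $S'$. In passing from $s$ to $s-1$, the edge $\{i_s,j_s\}$ becomes concordant. The other edge at $i_s$ can be discordant at $s-1$ only if one of these two edges was discordant at $s$. No other edge changes. This proves the claim by backward induction.

Apply the claim at time $0$. Every move of the resulting marker is a jump of $U$, so $U$ has at least $t/6$ jumps in the first $S'$ steps.

Now let $F$ be any potential, and put $b=\max F_0-\min F_0$. For $\min F_0<y<\max F_0$, the indicator $\mathbf 1\{F_s>y\}$ is a potential of the kind just considered. Integrating over $y$ shows that the absolute jumps of $F$ in the first $S'$ steps sum to at least $bt/6$. Hence $\mathcal E(F)\ge b^2t^2/(36N)$ when $b>0$. A unit vector $v\in\mathcal U$ has $\langle v,F_0\rangle^2\le nb^2$. Therefore
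$$Q(v)\le\frac{36nN}{t^2}\le\frac{Cn^2}{t^{3/2}} .$$

**Large $t$.** Two adjacent tokens merge after $n(n-1)/2$ steps on average. By Markov's inequality and a union bound, all tokens placed at time $0$ merge by step $S$, except with probability at most $n^2/(2t)$. In that case every $F_0$ is constant, and $Q=0$ on $\mathcal U$. ∎
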